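# Twisting the Projection onto the Data Support: Exact Minimizers that Memorize in Even Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection learning, proposed by Chen and Slepčev, generates samples by noising the training data and applying a minimizer of a geometric energy. Every minimizer has a manifold as its image, so none returns only training points. We determine how much of the output of an exact minimizer can still concentrate at those points.

The answer depends on the parity of the intrinsic dimension $d$. For even $d$, there are smooth zero-energy maps that recover the manifold exactly and yet reproduce training points, to any prescribed precision, with probability bounded away from zero. For odd $d$ this is impossible. For large samples in $\mathbb R^D$, the worst copying probability has order $D^{-d/2}$ when $d$ is even, and the worst memorization score has order $1/D$ for every $d\ge2$. Memorization by exact minimizers therefore persists as the sample grows, but fades as the ambient dimension grows.

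## 1 Introduction

The empirical objective of a diffusion model is minimized by a score that reproduces the training set. Chen and Slepčev [1] designed an objective to remove this defect. They learn a map $T$ that fixes the data and is constant along each segment from $x$ to $T(x)$. By a theorem announced in [1] and attributed to Slepčev and Ullrich [2], every finite-sample minimizer maps onto a $d$-dimensional manifold close to the true support.

That theorem locates the generated samples, but does not say how their mass is distributed. The objective has many minimizers, and a map onto the correct manifold might still send a large region into a tiny neighborhood of one training point. This leads to our question: *How much can an exact minimizer of the projection objective memorize?*

A flat example shows the mechanism. Place a training point at the origin of $\mathbb C\times\{0\}\subset\mathbb C\times\mathbb R$. Through each $a$ with $0<|a|\le\ell$, replace the vertical fiber by the segment
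$$t\mapsto\Big(a+\mathrm i\,\frac t\delta\sqrt{\ell^2-|a|^2}\,\frac a{|a|},\ t\Big),\qquad |t|<\delta .$$
These segments are disjoint, and they are vertical again at $|a|=\ell$. They leave uncovered a double cone occupying one third of the cylinder, and that cone can be filled with fibers that all end at the training point. The resulting map is singular. We will construct smooth versions with exactly zero energy on every compact manifold of even dimension.

**Our contribution.** We prove three results.

1. Exact minimizers can copy the data to arbitrary precision if and only if $d$ is even (Theorem 2.2).
2. We find the worst-case coverage curve $P_r^{\rm gen}$ of [1], up to constants, at every radius below the sample spacing (Theorem 2.3).
3. For $d\geq2$, the worst memorization score has order $1/D$. So does the worst total variation error, after a vanishing displacement of the outputs onto the manifold (Theorem 2.4).

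**Guarantees for projection-based generation.** The density estimate in [1, Theorem 2.3] concerns the orthogonal projection. So does the coverage analysis of Shen, Hsieh and He [3], who work with gradients of squared-distance potentials. The Wasserstein bound in [1, Theorem 3.2] allows a learned map, but cannot detect rearrangements of mass at the scale of the sample spacing. Our bounds cover all minimizers and resolve this scale. They are consistent with the theorems of [1], and they quantify its informal claim that the objective avoids memorization. Measuring copying by excess mass near the data follows [4, 5].

**Fibrations by affine subspaces.** Our twist is adapted from the fibration of $\mathbb R^3$ by skew lines that arises from the Hopf fibration. By Ovsienko and Tabachnikov [6, Theorem 1], $\mathbb R^{d+1}$ has a fibration by pairwise skew lines exactly when $d$ is even. Harrison [7] studies line fibrations that need not be skew. Here the fibers have arbitrary dimension, may be parallel, and may cross outside a tube, and we need volume estimates for them. We obtain these by averaging a polynomial Jacobian over spheres, as in Weyl's tube formula [8].

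**Outline.** Section 2 states the main results. Section 3 presents the geometric estimates and the construction behind them. All proofs are in Appendix A.

## 2 Memorization by exact minimizers

### 2.1 The objective and the memorization metrics

Let $\mathcal M\subset\mathbb R^D$ be a compact, connected, smooth manifold without boundary, with dimension $1\le d<D$, reach $\tau$ and nearest-point projection $\Pi$. Let $X=\{X_1,\dots,X_n\}\subset\mathcal M$ consist of distinct points, and set
$$h=\max_{z\in\mathcal M}\operatorname{dist}(z,X),\qquad \Omega=\bigcup_iB(X_i,\delta).$$

**Assumption 2.1.**

(i) The data law $\mu$ has a density $\rho\in C^2(\mathcal M)$ with $\rho_0^{-1}\le\rho\le\rho_0$ and $\delta\|\nabla\rho\|_\infty+\delta^2\|\nabla^2\rho\|_\infty\le\rho_0$.

(ii) The noise density $\eta_\delta$ is smooth, radial and supported in $\overline B(0,\delta)$, with $\int|x|^2\eta_\delta\ge\eta_0\delta^2$ for some $\eta_0>0$.

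(iii) The scales satisfy $h\le\underline\delta\le\delta/100$ and $\delta\le\tau/100$.

For $T\in C^2(\overline\Omega;\mathbb R^D)$, the four-term energy of [1] is
$$\widetilde E_n'(T)=\frac1n\sum_i|T(X_i)-X_i|^2+\int_\Omega|DT\,(T-x)|^2+\big(\operatorname{dist}(T,X)-\underline\delta\big)_++\big(|T-x|-\delta\big)_+\,dx .$$
Since $\widetilde E_n'(\Pi)=0$, the set $\mathcal Z_n$ of minimizers consists of the maps satisfying
$$T(X_i)=X_i,\quad DT(x)(T(x)-x)=0,\quad \operatorname{dist}(T(x),X)\le\underline\delta,\quad |T(x)-x|\le\delta .\tag{1}$$

The noised data have density $p_n=\frac1n\sum_i\eta_\delta(\cdot-X_i)$, and the generated law is $G_T=T_\#p_n$. We use the metrics of [1] in the limit of infinitely many generated samples. With $B_X^r=\{x:\operatorname{dist}(x,X)\le r\}$, these are
$$P_r^{\rm gen}(T)=G_T(B^r_X),\qquad P_r^{\rm true}=\mu(B^r_X),\qquad \operatorname{Memo}(T)=\frac{\int_0^\infty(P_r^{\rm gen}-P_r^{\rm true})_+\,dr}{\int_0^\infty(1-P_r^{\rm true})\,dr}.$$
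We also define the *worst-case copy rate*
$$\operatorname{Copy}_n=\lim_{r\downarrow0}\ \sup_{T\in\mathcal Z_n}P_r^{\rm gen}(T).$$
The minimizer is allowed to depend on the precision $r$. Thus $\operatorname{Copy}_n>0$ means that, however strictly a copy is defined, some exact minimizer devotes a fixed share of its output to copies.

### 2.2 The parity dichotomy

**Theorem 2.2.** For every sample satisfying Assumption 2.1,
$$\operatorname{Copy}_n>0\quad\Longleftrightarrow\quad d\text{ is even}.$$

### 2.3 Sharp bounds for random samples

Now fix $\mathcal M$, $\mu$, $\eta_\delta$ and $\beta\in(0,1)$, and draw the $X_i$ independently from $\mu$. Any choice of $\underline\delta\in[h,\delta/100]$ is allowed. The next two theorems hold with probability at least $1-\beta$ for each $n\ge n_0$.

The threshold $n_0$ may depend on all the fixed data, including $D$. The constants $c$, $C$ and those implicit in $\asymp$ depend only on $d,\rho_0,\eta_0,\beta$. In particular, they do not depend on $n$, $r$ or $D$.

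**Theorem 2.3 (Worst-case coverage curve).** Write $r=\lambda n^{-1/d}$. Simultaneously for all $0<\lambda\le1$, we have $P_r^{\rm true}\asymp\lambda^d$ and
$$\sup_{T\in\mathcal Z_n}P_r^{\rm gen}(T)\asymp\begin{cases}(\lambda^2+1/D)^{d/2},& d\text{ even},\\[2pt] \lambda\,(\lambda^2+1/D)^{(d-1)/2},& d\text{ odd}.\end{cases}$$
In particular, $\operatorname{Copy}_n\asymp D^{-d/2}$ for even $d$.

Lemma 3.1 below associates to every minimizer a retraction $Q_T:\Omega\to\mathcal M$ that has the same fibers as $T$ and satisfies $|Q_T-T|\le6h^2/\delta$.

**Theorem 2.4 (Worst-case memorization score).** If $d\ge2$, then
$$\sup_{T\in\mathcal Z_n}\operatorname{Memo}(T)\asymp\frac1D,\qquad \sup_{T\in\mathcal Z_n}\operatorname{TV}\big((Q_T)_\#p_n,\mu\big)\asymp\frac1D .$$
The upper bounds also hold for $d=1$.

All the lower bounds are attained by $C^\infty$ maps whose image is exactly $\mathcal M$. These maps have zero manifold identification error in the sense of [1]. They also minimize the three-term energy obtained by dropping the last penalty.

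## 3 Geometry of the minimizers

Throughout, $m=D-d$ and $d_*=2\lfloor d/2\rfloor$. The *local covering radius* at $X_i$ is
$$h_i=\max\{\operatorname{dist}(z,X):\ z\in\mathcal M,\ |z-X_i|\le10\operatorname{dist}(z,X)\}.$$

### 3.1 Affine fibers

The manifold recovery part of the next lemma is a version of the result announced in [1, Theorem 3.1]. We include a proof because [2] is listed as in preparation and because we need the additional information about the fibers.

**Lemma 3.1.** Let $T\in\mathcal Z_n$. Then $T|_{\mathcal M}$ is a diffeomorphism onto the $C^2$ manifold $T(\Omega)$, and $|T(z)-z|\le6h^2/\delta$ on $\mathcal M$. Put $Q=Q_T=(T|_{\mathcal M})^{-1}\circ T$ and $K_z=\ker DT(z)$. For $z\in\mathcal M$:

(i) $\{z+v:v\in K_z,\ |v|<\delta-h\}\subset Q^{-1}(z)\subset z+K_z$.

(ii) $K_z$ is the graph of a linear map $N_z\mathcal M\to T_z\mathcal M$ of norm at most $5h/\delta$.

(iii) If $|T(z)-X_i|\le r\le\delta/100$, then $K_z$ is the graph of a linear map $N_{X_i}\mathcal M\to T_{X_i}\mathcal M$ of norm at most $5(r+h_i)/\delta$.

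### 3.2 Upper bounds from polynomial Jacobians

Along an affine fiber, the volume element is the determinant of a $d\times d$ matrix that depends affinely on position. However large $m$ is, it therefore involves at most $d^2$ of the fiber coordinates.

Let $\mathcal P$ be the class of polynomials $J$ on $\mathbb R^m$ that have degree at most $d$, are nonnegative on $\{|t|\le\delta/2\}$, and factor through an orthogonal projection of rank at most $d^2$. Write $\|J\|=\max_{|t|\le2\delta}|J(t)|$, and let $\theta$ be uniform on the unit sphere of $\mathbb R^m$.

**Lemma 3.2.** The following hold for $J\in\mathcal P$, with constants depending only on $d$.

(a) If $|t|\le2\delta$ and $0<\kappa\le1/4$, then
$$|J(t)|\le C\kappa^{-d_*}\,\frac1{2\kappa}\int_{-\kappa}^\kappa J(\alpha t)\,d\alpha .$$

(b) If $|b|+R\le\delta/2$, then $\big(\mathbb E[J(b+R\theta)^2]\big)^{1/2}\le C\,\mathbb EJ(b+R\theta)$.

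(c) If $m\ge m_0(d)$, then $\mathbb EJ(R_*\theta)\asymp\|J\|$, where $R_*=c_*(d)\,\delta\sqrt m$.

(d) If $m\ge m_0(d)$, $|b|\le\delta/4$ and $0\le R\le\delta$, then
$$\mathbb EJ(b+R\theta)\ge J(0)-C\sqrt{J(0)\|J\|}\,\Big(\frac{|b|}\delta+\frac1m\Big).$$

Parity enters through (a), since a nonnegative polynomial is controlled by its even part. Part (c) says that spherical means stay positive out to radius of order $\delta\sqrt m$, far beyond the tube. This produces the factor $1/D$.

Let $p=\mu*\eta_\delta$, and let $\omega_j$ be the volume of the unit ball in $\mathbb R^j$.

**Proposition 3.3.** For every sample satisfying Assumption 2.1, every $T\in\mathcal Z_n$ and $0<r<\delta/100$,
$$G_T\big(\overline B(X_i,r)\big)\le C\big(1+\omega_m(2\delta)^m\varepsilon\big)\,r^d\Big(1+\frac{h_i}{r\sqrt D}\Big)^{d_*},$$
where $\varepsilon=\|p_n-p\|_\infty+12(r+h)\|\nabla p\|_\infty$.

**Proposition 3.4.** In the setting of Section 2.3, every $T\in\mathcal Z_n$ and every Borel set $B\subset\mathcal M$ satisfy
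$$(Q_T)_\#p_n(B)\ge\mu(B)-\frac CD\sqrt{\mu(B)} .$$
Moreover, $\Pi_\#p_n\ge(1-C/D)\mu$.

### 3.3 Lower bounds from twisted projections

Call $X_i$ *$\ell$-isolated* if every other training point is at distance at least $20\ell$. Around such a point, take orthonormal coordinates $(u,t)\in T_{X_i}\mathcal M\times N_{X_i}\mathcal M$ and set $Z_i=\{|u|<7\ell,\ |t|<2\delta\}$.

Inside each cylinder $Z_i$ we first make the fibers parallel, which removes the effect of curvature. We then twist them in $2k$ tangential directions, by an amount proportional to one normal coordinate $t_1$.

**Proposition 3.5.** Let $0<\ell\le\delta/100$, $0\le k\le d/2$ and $r_0>0$. There is a smooth $T\in\mathcal Z_n$ with image $\mathcal M$ that fixes $\mathcal M$ and equals $\Pi$ outside the cylinders of the $\ell$-isolated points. For each such point, each $r\in[2r_0,\ell]$ and $|t|<2\delta$, there is a set $S_t\subset\{|u|\le2\ell\}$ such that $T$ maps $(S_t\times\{t\})\cap\Omega$ into $\overline B(X_i,r)$ and
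$$|S_t|\ge\omega_dr^d(1-2r/\tau)^d+c\,(\ell|t_1|/\delta)^{2k}r^{d-2k}.\tag{2}$$
The last term is omitted if $k=0$. If $2k=d$, then $S_t\supset\{|u|\le\ell|t_1|/(6\delta)\}$.

## 4 Conclusion

Exact minimization of the projection objective determines the support accurately, but leaves the fibers free to twist. In even dimensions a twist can squeeze an open cone of noised points into an arbitrarily small ball around a training point. In odd dimensions positivity of the Jacobian prevents this. For large samples, the total mass that any minimizer can misplace is $O(1/D)$, so the objective does limit memorization in high ambient dimension, with no restriction on model capacity.

**Open questions and future work.** Our results concern the whole set of minimizers and do not say which of them gradient training selects. The upper bounds use the fourth penalty and a noise radius below the reach, and we have not tracked how $n_0$ depends on $D$. The optimal constants are also unknown, even for surfaces in $\mathbb R^3$.

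## References

[1] L. Chen and D. Slepčev. Learning the projection onto the data support: Distribution learning that avoids memorization. arXiv:2611.28234, 2026.

[2] D. Slepčev and A. Ullrich. Variational approach to manifold projection learning: Analysis and error estimates. In preparation, as cited in [1].

[3] Z. Shen, Y.-P. Hsieh and N. He. Manifold generalization provably proceeds memorization in diffusion models. arXiv:2603.23792, 2026.

[4] C. Meehan, K. Chaudhuri and S. Dasgupta. A non-parametric test to detect data-copying in generative models. arXiv:2004.05675, 2020.

[5] R. Bhattacharjee, S. Dasgupta and K. Chaudhuri. Data-copying in generative models: A formal framework. arXiv:2302.13181, 2023.

[6] V. Ovsienko and S. Tabachnikov. On fibrations with flat fibers. arXiv:1203.3709, 2012.

[7] M. Harrison. Fibrations of $\mathbb R^3$ by oriented lines. arXiv:1911.06804, 2019.

[8] H. Weyl. On the volume of tubes. *Amer. J. Math.* 61:461–472, 1939.

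[9] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.* 93:418–491, 1959.

[10] P. Niyogi, S. Smale and S. Weinberger. Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* 39:419–441, 2008.

[11] H. Federer. *Geometric Measure Theory*. Springer, 1969.

[12] G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13:203–210, 1963.

## A Technical appendices

### A.1 Notation and preliminary estimates

**Geometry.** Write $\mathcal M_s$ for the open $s$-neighborhood of $\mathcal M$. At $z\in\mathcal M$, split vectors into tangential and normal parts as $v=v^\top+v^\perp$. We use three standard consequences of positive reach [9, Section 4], [10].

- (G1) $|(z'-z)^\perp|\le|z'-z|^2/(2\tau)$ for $z'\in\mathcal M$.
- (G2) $\Pi(z+t)=z$ for normal vectors with $|t|<\tau$, and $\Pi$ is smooth and $2$-Lipschitz on $\mathcal M_{\tau/2}$.
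- (G3) In coordinates centered at $z$, there is a smooth map $F$ from the closed ball of radius $\tau/10$ in $T_z\mathcal M$ to $N_z\mathcal M$ whose graph lies in $\mathcal M$ and contains $\mathcal M\cap B(z,\tau/10)$. It satisfies $|F(u)|\le|u|^2/\tau$, $\|DF(u)\|\le2|u|/\tau$ and $\|D^2F\|\le2/\tau$.

The bounds in (G3) come from $\|D^2F\|\le(1+\|DF\|^2)^{3/2}/\tau$, which holds because the second fundamental form is bounded by $1/\tau$. They imply that the tangent projections at $z$ and at $z'\in\mathcal M\cap B(z,\tau/10)$ differ by at most $2|z-z'|/\tau$.

Expanding a square and using (G1) gives, for $\operatorname{dist}(x,\mathcal M)\le2\delta$ and $z'\in\mathcal M$,
$$\tfrac12|z'-\Pi x|^2\le|x-z'|^2-\operatorname{dist}(x,\mathcal M)^2\le2|z'-\Pi x|^2 .\tag{3}$$
Comparing $z+v$ with the point of the graph above $v^\top$ gives, for $|v|\le2\delta$,
$$\operatorname{dist}(z+v,\mathcal M)^2\le\big(|v^\perp|+|v^\top|^2/\tau\big)^2\le|v|^2-\tfrac12|v^\top|^2 .\tag{4}$$

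**Noise on a normal fiber.** Let $(U,V)\sim\eta_\delta$ be split into tangential and normal parts at $z$. Let $\tilde\rho(u)=\rho(u,F(u))\det(I+DF^{\mathsf T}DF)^{1/2}$. For normal $t$ with $|t|\le2\delta$, we have $p(z+t)=\int\eta_\delta(-u,t-F(u))\tilde\rho(u)\,du$. Hence, for bounded measurable $\psi$,
$$\int_{|t|\le2\delta}\psi(t)\,p(z+t)\,dt=\mathbb E\big[\tilde\rho(U)\,\psi(F(U)+V)\big].\tag{5}$$
Given $U$ and $|V|$, the direction of $V$ is uniform. Also $\rho_0^{-1}\le\tilde\rho\le C$. Radial symmetry and a second-order Taylor expansion of $\rho(u,F(u))$ give
$$\mathbb E|U|^j\le C(\delta^2/D)^{j/2}\ \ (j\le d+1),\qquad \mathbb EV_1^2\ge\eta_0\delta^2/D,\qquad \mathbb E\tilde\rho(U)\ge\rho(z)-C/D .\tag{6}$$

**Random samples.** The next lemma contains everything we need about the sample.

**Lemma A.1.** There are $\ell_0=\ell_0(d,\rho_0,\beta)\in(0,1]$ and a deterministic sequence $\varepsilon_n\to0$ such that, for large $n$, the following hold with probability at least $1-\beta$:

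- $\frac1n\sum_i(n^{1/d}h_i)^{2d+3}\le C$;
- at least $n/2$ points are $\ell_0n^{-1/d}$-isolated;
- $\|p_n-p\|_\infty\le\varepsilon_n$.

On this event, $h^2=o(n^{-1/d})$ and
$$cn^{-1/d}\le\int_0^\infty(1-P_r^{\rm true})\,dr\le\int_0^\infty\sqrt{1-P_r^{\rm true}}\,dr\le Cn^{-1/d}.\tag{7}$$

*Proof.* By (G3), $\mu(B(z,R))\asymp R^d$ for $R\le\tau/10$. Condition on $X_i$ and let $R\le\tau/400$. The set $\mathcal M\cap\overline B(X_i,20R)$ has an $R/2$-net of at most $C$ points. If $R<h_i\le2R$, the ball of radius $R/2$ around one of them contains no sample. This has probability at most $Ce^{-cnR^d}$.

The probability that $h>\tau/400$ decays exponentially in $n$. Summing over dyadic $R$ therefore gives $\mathbb E(n^{1/d}h_i)^{2d+3}\le C$ for large $n$. A given point fails to be $\ell_0n^{-1/d}$-isolated with probability at most $C\ell_0^d$. Markov's inequality yields the first two assertions. The third follows from the law of large numbers, since the $p_n$ are uniformly Lipschitz and have a common compact support.

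The Voronoi cell of $X_i$ in $\mathcal M$ lies in $\overline B(X_i,h_i)$. Thus $h=\max_ih_i\le Cn^{1/(2d+3)-1/d}$, which gives $h^2=o(n^{-1/d})$. For the same reason,
$$1-P_r^{\rm true}\le C\sum_{h_i>r}h_i^d\le C(n^{1/d}r)^{-3}.$$
Together with $P_r^{\rm true}\le Cnr^d$, this proves (7). ∎

For random samples we work on this event. Every $o(1)$ refers to $n\to\infty$ with all other data fixed. It is uniform in the minimizer, the base point and $r\le n^{-1/d}$.

### A.2 Proof of Lemma 3.1

**1. The fibers are affine.** By (1), $T$ is constant along integral curves of the vector field $T(x)-x$. The curve through $x$ is therefore $\varphi_s(x)=T(x)+e^{-s}(x-T(x))$, in both time directions, for as long as it remains in $\Omega$.

Let $y=T(x)$. We claim that $[x,y]\subset\Omega$. Choose $i,j$ with $|x-X_i|<\delta$ and $|y-X_j|\le\underline\delta$, and suppose that $x'\in[x,y]\setminus\Omega$. Then $|x'-y|\ge\delta-\underline\delta$, so $|x-x'|\le\underline\delta$. By (3), $\operatorname{dist}(x',\mathcal M)^2\ge\delta^2-2h^2$, and hence $\operatorname{dist}(x,\mathcal M)\ge\delta-2\underline\delta$.

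Both $X_i$ and $X_j$ are within $\delta+\underline\delta$ of $x$. By (3) again, both are within $\sqrt{12\delta\underline\delta}$ of $\Pi x$. Thus
$$|y-X_i|\le\underline\delta+2\sqrt{12\delta\underline\delta}<\delta .$$
The whole segment then lies in $B(X_i,\delta)$, a contradiction.

It follows that $T$ is constant on $[x,T(x)]$ and that $T\circ T=T$. The set $\widehat{\mathcal M}=T(\Omega)$ is the fixed-point set of $T$ in $\{\operatorname{dist}(\cdot,X)\le\underline\delta\}$, so it is compact. The image of a $C^2$ retraction of a connected open set is a $C^2$ submanifold without boundary [11, 3.1.20], and this applies to $\widehat{\mathcal M}$. The map $T:\Omega\to\widehat{\mathcal M}$ is a submersion near $\widehat{\mathcal M}$, and hence everywhere, because $T=T\circ\varphi_s$ for $s\ge0$.

For $y\in\widehat{\mathcal M}$ put $L_y=\ker DT(y)$. Constancy on segments gives $T^{-1}(y)\subset y+L_y$. The fiber is a manifold of dimension $\dim L_y$, so it contains a neighborhood of $y$ in this plane. Flowing backward, we obtain
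$$T^{-1}(y)=\{x\in y+L_y:\ [y,x]\subset\Omega\}.\tag{8}$$

**2. The fibers are almost normal.** Write $y=z_0+w$ with $z_0=\Pi y$, so that $|w|\le\underline\delta$. Split vectors at $z_0$. Take a unit vector $e\in L_y$, with its sign chosen so that $w\cdot e\le0$. Let $x=y+se$ be the first point of this ray outside $\Omega$. By (1) and (8), $\delta-\underline\delta\le s\le\delta$.

Set $q=\operatorname{dist}(\Pi x,X)\le h$. Inequalities (3) and (4) give
$$\delta^2\le|w+se|^2-\tfrac12s^2|e^\top|^2+2q^2 .$$
Consequently
$$\delta|w\cdot e|+\tfrac14\delta^2|e^\top|^2\le|w|^2+2q^2 .\tag{9}$$

In particular $|e^\top|\le1/25$, so $\dim L_y\le m$ and $\dim\widehat{\mathcal M}\ge d$. Conversely, $T((1-\alpha)y+\alpha\Pi y)$, $0\le\alpha\le1$, is a homotopy from the identity of $\widehat{\mathcal M}$ to a map that factors through $\mathcal M$. A closed manifold has nonzero top homology with $\mathbb Z_2$ coefficients, so $\dim\widehat{\mathcal M}\le d$.

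Thus $L_y$ is a graph over $N_{z_0}\mathcal M$. Choosing $e^\perp$ parallel to $w$ in (9) gives $0.99\,\delta|w|\le|w|^2+2h^2$. Using (9) once more, we obtain
$$|w|\le3h^2/\delta,\qquad |e^\top|\le3h/\delta\quad\text{for all unit }e\in L_y.\tag{10}$$

Now suppose that $|y-X_i|\le r$, so that $|w|\le r$ and $|z_0-X_i|\le2r$. If $\delta|e^\top|\ge4r$, then (9) gives $\delta|e^\top|\le4q$, and in particular $r\le q$. By (G2),
$$|\Pi x-X_i|\le2\delta|e^\top|+2r\le10q,$$
so $q\le h_i$. In either case,
$$\delta|e^\top|\le4(r+h_i).\tag{11}$$

**3. Each fiber meets $\mathcal M$ once.** In coordinates at $z_0$, the plane $y+L_y$ is $\{u=\Sigma(t-w)\}$ with $\|\Sigma\|\le1/20$. The contraction $u\mapsto\Sigma(F(u)-w)$ shows that this plane meets the graph of $F$ in exactly one point $z$. The intersection is transverse, and $|z-y|\le2|w|$. By (8), $T(z)=y$.

Every point of $\mathcal M\cap T^{-1}(y)$ is within $\delta$ of $y$, so it lies on the graph and equals $z$. Hence $T|_{\mathcal M}$ is a diffeomorphism onto $\widehat{\mathcal M}$, with $|T(z)-z|\le6h^2/\delta$ and $K_z=L_y$.

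For $|v|<\delta-h$, both $y$ and $z+v$ lie in the $\delta$-ball around the sample nearest to $z$. So (8) gives (i). Parts (ii) and (iii) follow from (10) and (11) after moving the tangent projection from $z_0$ to $z$ and to $X_i$, respectively. ∎

### A.3 Proof of Lemma 3.2

We repeatedly use the equivalence of norms on polynomials of bounded degree in a bounded number of variables.

**1. Proof of (a).** Let $f(\alpha)=J(\alpha t)$, with even part $f_e$. Then $\deg f_e\le d_*$, and $0\le f\le2f_e$ on $[-1/4,1/4]$. The coefficients of $f_e(\kappa\,\cdot)$ are bounded by a constant times the mean of $f_e$ on $[-\kappa,\kappa]$. Therefore
$$|f(1)|\le C\max_{[-1/4,1/4]}f_e\le C\kappa^{-d_*}\frac1{2\kappa}\int_{-\kappa}^\kappa f .$$

**2. Proof of (b).** For the finitely many $m<d^2+2$, this is norm equivalence on the sphere. Otherwise let $\pi$ be a projection of rank $d^2$ through which $J$ factors, and set $\xi=\sqrt m\,\pi\theta$. The density of $\xi$ is proportional to $(1-|\xi|^2/m)^{(m-d^2-2)/2}$ on $\{|\xi|^2<m\}$. Uniformly in $m$, it is bounded below on the unit ball, and each of its moments is bounded.

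For a polynomial $f$ of degree at most $d$, both $\mathbb E|f(\xi)|$ and $(\mathbb E[f(\xi)^2])^{1/2}$ are therefore comparable to $[f]:=\max_{|\xi|\le1}|f|$. Apply this to $f(\xi)=J(b+R\xi/\sqrt m)=J(b+R\theta)\geq0$.

**3. Proof of (c).** Suppose that $f\ge0$ on $\{|\xi|\le\Lambda\}$, where $\Lambda\ge1$. Then
$$\mathbb Ef(\xi)\ge c[f]-C[f]\,\mathbb E\big[|\xi|^d;\,|\xi|>\Lambda\big]\ge(c-C/\Lambda)[f].$$
Fix $\Lambda=\Lambda(d)$ so that the last factor is at least $c/2$. Put $R_*=\delta\sqrt m/(4\Lambda)$, and choose $m_0\geq d^2+2$ so that $R_*\ge\delta$ for $m\ge m_0$.

For $|b|\le\delta/4$ and $R\le R_*$, the polynomial $f(\xi)=J(b+R\xi/\sqrt m)$ is nonnegative on $\{|\xi|\le\Lambda\}$ and satisfies $[f]\le\|J\|$. Hence
$$0\le\mathbb EJ(b+R\theta)\le C\|J\|.\tag{12}$$
For $b=0$ and $R=R_*$ we also have $[f]\ge c\|J\|$. This proves (c).

**4. Proof of (d).** We use a one-sided form of Glaeser's inequality [12]. If $\phi$ has degree at most $d$ and $0\le\phi\le H$ on $[0,1]$, then
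$$\sqrt{\phi(x)}\ge\sqrt{\phi(0)}-Cx\sqrt H\qquad(0\le x\le1).\tag{13}$$
To prove it, set $x_0=\sqrt{\phi(0)/H}$. The claim is trivial for $x\ge x_0$. Since $|\phi''|\le CH$, the inequality $\phi(x_0)\ge0$ forces $\phi'(0)\ge-CHx_0$. For $x<x_0$ we thus have $\phi(0)-\phi(x)\le CHx_0x$, which gives (13).

Apply (13) first to $x\mapsto J(x\delta b/(2|b|))$, if $b\ne0$. Then apply it to $x\mapsto\mathbb EJ(b+\sqrt x\,R_*\theta)$, which is a polynomial by symmetry and is controlled by (12). Since $R^2/R_*^2\le C/m$, the two inequalities combine to
$$\sqrt{\mathbb EJ(b+R\theta)}\ge\sqrt{J(0)}-C\sqrt{\|J\|}\,\big(|b|/\delta+1/m\big).$$
This implies (d). ∎

### A.4 Proof of Proposition 3.3

**1. Slice the preimage of a ball.** The claimed bound is continuous in $r$, so it suffices to treat the open ball. Use coordinates $(u,t)$ at $X_i$. Let $A=\{z\in\mathcal M:|T(z)-X_i|<r\}$ and $s=5(r+h_i)/\delta$. By Lemma 3.1, for $z\in A$,
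$$z+K_z=\{(\Theta_t(z),t):t\in\mathbb R^m\},\qquad\Theta_t(z)=a_z+\Sigma_zt,\qquad|a_z|\le2r,\quad\|\Sigma_z\|\le s .$$
Here $a_z$ and $\Sigma_z$ are $C^1$ in $z$.

For $|t|\le\delta/2$, Lemma 3.1(i) gives $Q(\Theta_t(z),t)=z$. Thus $\Theta_t$ is injective on $A$ and has nonvanishing Jacobian. Let $J_z(t)$ be this Jacobian determinant, signed so that $J_z(0)>0$. Then $J_z\in\mathcal P$.

**2. Average the slices over a sphere.** We claim that, whenever $|b|+R\le2\delta$,
$$\mathbb E\int_A|J_z(b+R\theta)|\,dz\le Cr^dH^{d_*},\qquad H:=1+\frac sr\Big(|b|+\frac R{\sqrt m}\Big).\tag{14}$$
Take $\kappa=1/(4H)$ and $|\alpha|\le\kappa$, and write $t=\alpha(b+R\theta)$, so that $|t|\le\delta/2$. Since $\Sigma_z$ has rank at most $d$, we have $\mathbb E|\Sigma_z\theta|^2\le ds^2/m$. Chebyshev's inequality, Cauchy–Schwarz and Lemma 3.2(b) give a constant $C_1=C_1(d)$ such that
$$\mathbb EJ_z(t)\le2\,\mathbb E\big[J_z(t);\ |\Sigma_z\theta|\le C_1s/\sqrt m\big].$$
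On the event in the last expectation,
$$|\Theta_t(z)|\le2r+\kappa s\big(|b|+C_1R/\sqrt m\big)\le Cr.$$
Integrate in $z$ with $\theta$ fixed. Because $\Theta_t$ is injective, the integral is at most the volume of a $d$-ball of radius $Cr$. Hence $\int_A\mathbb EJ_z(t)\,dz\le Cr^d$. Averaging over $\alpha$ and applying Lemma 3.2(a) proves (14).

**3. Integrate against the noise.** The set $T^{-1}(B(X_i,r))$ is covered by the points $(\Theta_t(z),t)$ with $z\in A$ and $|t|\le2\delta$. At these points $|\Theta_t(z)|\le12(r+h)$. The area formula gives
$$G_T(B(X_i,r))\le\int_{|t|\le2\delta}\big(p(0,t)+\varepsilon\big)\int_A|J_z(t)|\,dz\,dt .$$
For the term containing $p$, use (5), and then (14) with $b=F(U)$ and $R=|V|$. Since $|F(U)|\le|U|$ and $m\ge D/(d+1)$, the moment bounds (6) show that this term is at most
$$Cr^d\Big(1+\frac{s\delta}{r\sqrt D}\Big)^{d_*}\le Cr^d\Big(1+\frac{h_i}{r\sqrt D}\Big)^{d_*}.$$
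For the term containing $\varepsilon$, use polar coordinates and (14) with $b=0$. ∎

### A.5 Proof of Proposition 3.4

If $m<m_0$, both claims are trivial with $C\geq d+m_0$. Assume that $m\ge m_0$.

**1. Derive a pointwise lower bound.** Let $J_z(v)$ now denote the signed Jacobian of $(z,v)\mapsto z+v$, for $z\in\mathcal M$ and $v\in K_z$, with $J_z(0)>0$. In a local orthonormal frame $O_z:\mathbb R^m\to K_z$, with $v=O_zt$, it is the determinant of
$$T_z\mathcal M\ni\xi\mapsto\pi_{K_z^\perp}\big(\xi+(\partial_\xi O)t\big).$$
By Lemma 3.1(i), the map $(z,v)\mapsto z+v$ has the $C^1$ left inverse $x\mapsto(Q(x),x-Q(x))$ on $\{|v|<\delta-h\}$. Hence $J_z\in\mathcal P$, and $Q_\#p_n$ dominates the measure with density
$$f_T(z)=\int_{v\in K_z,\ |v|<\delta-h}p_n(z+v)J_z(v)\,dv .$$

By Lemma 3.1(ii), $J_z(0)=1+o(1)$, and we may identify $K_z$ with $N_z\mathcal M$ by an isometry that moves unit vectors by $o(1)$. The function $p$ is Lipschitz and vanishes at $z+t$ for normal $t$ with $\delta\le|t|\le2\delta$. Therefore (5), Lemma 3.2(d) and (6) give
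$$\begin{aligned}f_T(z)&\ge\mathbb E\big[\tilde\rho(U)J_z(F(U)+V)\big]-o(1)\|J_z\|\\&\ge\rho(z)-\frac CD\|J_z\|^{1/2}-o(1)\|J_z\|.\end{aligned}\tag{15}$$
Here we used $\mathbb E|F(U)|\le C\delta/D$ and $\|J_z\|\ge1/2$.

For $T=\Pi$, the Jacobian is the determinant of the identity minus the shape operator in direction $v$. In that case $\|J_z\|\le2^d$, and (15) proves the assertion about $\Pi$.

**2. Bound the Jacobians on average.** Put $W_T(R)=\int_{\mathcal M}\mathbb EJ_z(R\theta)\,dz$, a polynomial of degree at most $d$. For $0<R<\delta/2$,
$$\big|\{x\in\Omega:|x-Q(x)|<R\}\big|=m\omega_m\int_0^RW_T(s)s^{m-1}\,ds .$$
If $x=z+v$ with $z=Q(x)$, then Lemma 3.1(ii) gives
$$|v|\ge\operatorname{dist}(x,\mathcal M)\ge|v|-2|v^\top|\ge|v|-20h.$$
The set above thus lies between $\mathcal M_{R-20h}$ and $\mathcal M_R$. Its volume converges to $|\mathcal M_R|$, uniformly in $T$.

For polynomials of bounded degree, pointwise convergence on an interval implies convergence of the coefficients. Hence $W_T(R_*)=W_\Pi(R_*)+o(1)$. Applying Lemma 3.2(c) to both $T$ and $\Pi$, and using $\operatorname{vol}(\mathcal M)\le\rho_0$, we obtain
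$$\int_{\mathcal M}\|J_z\|\,dz\le CW_T(R_*)\le C .\tag{16}$$

**3. Integrate over $B$.** By (15), (16) and Cauchy–Schwarz,
$$\mu(B)-Q_\#p_n(B)\le\frac CD\sqrt{\mu(B)}+o(1).$$
The left side is also at most $\mu(B)$. Since $\min\{a,b\}\le\sqrt{ab}$, the error $o(1)$ may be replaced by $o(1)\sqrt{\mu(B)}$. For large $n$ this is absorbed into the first term. ∎

### A.6 Proof of Proposition 3.5

Work in coordinates at an $\ell$-isolated point $X_i=0$. For $x\in\overline{Z_i}$ and $j\ne i$, (G1) gives
$$|x-X_j|^2-|x|^2\ge|X_j|^2-14\ell|X_j|-2\delta|X_j|^2/\tau>0 .$$
So $X_i$ is the unique nearest sample throughout $\overline{Z_i}$. In particular, the closed cylinders are disjoint.

**1. Define the fibers.** Choose a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[2,\infty)$ and $|\chi'|\le2$. Write $a=(a',a'')\in\mathbb C^k\times\mathbb R^{d-2k}$ and set
$$\sigma(a)=\frac{\ell}{4\delta}\,\chi\Big(\frac{|a|}\ell\Big)\frac{(\mathrm ia',0)}{\sqrt{|a'|^2+r_0^2}},\qquad\zeta(a)=1-\chi\Big(\frac{|a|}{3\ell}\Big).$$
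For $|a|\le8\ell$ define
$$\Theta_t(a)=a+t_1\sigma(a)-\zeta(a)DF(a)^{\mathsf T}(t-F(a)),\qquad\Lambda_a=\{(\Theta_t(a),t):t\in\mathbb R^m\}.$$
Each $\Lambda_a$ is an affine $m$-plane of slope at most $1/400$. For $|a|\ge6\ell$, it is the normal plane to $\mathcal M$ at $(a,F(a))$.

**2. The planes foliate the cylinder.** Fix $|t|\le2\delta$, and set
$$\Psi_t(a)=a+t_1\sigma(a),\qquad \Gamma_t(a)=a-\zeta(a)DF(a)^{\mathsf T}(t-F(a)).$$
Put $\varrho=|a'|$ and $g=|\sigma(a)|$. The map $\Psi_t$ fixes $a''$ and multiplies $a'$ by the complex number $1+\mathrm it_1g/\varrho$. For fixed $a''$, it maps the sphere of radius $\varrho$ by a similarity onto the sphere of radius $(\varrho^2+t_1^2g^2)^{1/2}$.

The factor $\varrho^2/(\varrho^2+r_0^2)$ in $g^2$ is increasing and at most one, and the cutoff varies only where $|a|\ge\ell$. Hence
$$\partial_\varrho(\varrho^2+t_1^2g^2)\ge2\varrho-\frac{\ell^2}4\cdot\frac{4\varrho}{\ell^2}=\varrho .$$
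At $a'=0$, the differential of $\Psi_t$ is the identity plus a skew-symmetric matrix. It follows that $\Psi_t$ is a diffeomorphism of $\mathbb R^d$, however small $r_0$ is. It is the identity outside $B(0,2\ell)$, so it preserves this ball. Since $\Gamma_t$ is the identity on that ball, $\Theta_t=\Gamma_t\circ\Psi_t$.

On $\{|a|\le8\ell\}$, (G3) and $|t-F(a)|\le3\delta$ give
$$\|D\Gamma_t-I\|\le30\delta/\tau+(16\ell/\tau)^2<\tfrac12,\qquad|\Gamma_t(a)-a|\le0.06\,|a| .$$
By the contraction principle, $\Gamma_t$ is a diffeomorphism from $B(0,8\ell)$ onto a set containing $\overline B(0,7\ell)$. Each $x=(u,t)\in Z_i$ therefore lies on exactly one plane $\Lambda_{a(x)}$, and $a(x)$ is smooth. If $|u|>6.5\,\ell$, then $|a(x)|>6\ell$.

**3. Define the map.** By the contraction principle, $\Lambda_a$ meets the graph of $F$ in exactly one point $y(a)=(\bar a,F(\bar a))$, which depends smoothly on $a$. We have $\bar a=a$ for $|a|\ge2\ell$, and $\bar a=a+F_1(\bar a)\sigma(a)$ otherwise.

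Set $T(x)=y(a(x))$ on each cylinder and $T=\Pi$ elsewhere. The two definitions agree where $|u|>6.5\,\ell$. The ends $|t|=2\delta$ of the cylinders lie outside $\mathcal M_{3\delta/2}$. So $T$ is smooth on $\mathcal M_{3\delta/2}\supset\overline\Omega$.

**4. The energy is zero.** The map $T$ takes values in $\mathcal M$ and fixes $\mathcal M$. This gives the first and third conditions in (1). It is constant on $\Lambda_a\cap Z_i$, with value in $\Lambda_a$, which gives the second.

For the fourth, let $x\in Z_i$, $y=T(x)$ and $v=x-y$. The normal coordinate $\nu$ of $v$ satisfies $|\nu|\le3\delta$. There are two cases.

- If $|a|\ge2\ell$, then $v=(-\zeta DF^{\mathsf T}\nu,\nu)$, so $v\cdot y=\nu\cdot\big(F(a)-\zeta DF(a)a\big)$.
- If $|a|<2\ell$, then $v=(\nu_1\sigma(a),\nu)$. Because $\sigma(a)\perp a$, we get $v\cdot y=\nu_1F_1(\bar a)|\sigma(a)|^2+\nu\cdot F(\bar a)$.

In both cases $|v\cdot y|\le9\delta|y|^2/\tau\le|y|^2/2$. Thus
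$$|T(x)-x|^2=|x|^2-2v\cdot y-|y|^2\le|x|^2=\operatorname{dist}(x,X)^2 ,$$
which is at most $\delta^2$ on $\overline\Omega$. Therefore $T\in\mathcal Z_n$.

**5. Compute the captured volume.** Let $r'=r(1-2r/\tau)$ and $S_t=\Psi_t(\overline B(0,r'))$. For $|a|\le r'$, the equation for $\bar a$ gives $|y(a)|\le|a|+2|a|^2/\tau\le r$. So $T$ sends $S_t\times\{t\}$ into $\overline B(X_i,r)$.

Suppose $k\geq1$, since otherwise $\Psi_t$ is the identity. The section of $S_t$ at fixed $a''$ is a ball in $\mathbb C^k$ with squared radius
$$\varrho_0^2+\frac{\ell^2t_1^2}{16\delta^2}\cdot\frac{\varrho_0^2}{\varrho_0^2+r_0^2},\qquad\varrho_0^2=r'^2-|a''|^2 .$$
For $|a''|\le r/2$ we have $\varrho_0\ge r/2\ge r_0$, so the last fraction is at least $1/2$. Using $(x+y)^k\ge x^k+y^k$ and integrating over $a''$ gives (2). When $2k=d$, the same formula gives the final assertion. ∎

### A.7 Proofs for Section 2

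**Proof of Theorem 2.2.** If $d$ is odd, then $d_*=d-1$. For a fixed sample, summing Proposition 3.3 over $i$ gives $\sup_TP_r^{\rm gen}(T)=O(r)$ as $r\downarrow0$.

If $d$ is even, choose $\ell\le\delta/100$ so that every training point is $\ell$-isolated. For $r\le\ell$, apply Proposition 3.5 with $k=d/2$ and $r_0=r/2$. The preimage of $\overline B(X_i,r)$ contains the part of the cone $\{|u|\le\ell|t_1|/(6\delta)\}$ that lies in $B(X_i,\delta)$. This set does not depend on $r$. It has positive $p_n$-mass, because $p_n\ge n^{-1}\eta_\delta(\cdot-X_i)$ and $\eta_\delta$ is radial. ∎

**Proof of Theorem 2.3.** The estimate $P_r^{\rm true}\asymp\lambda^d$ follows from $\mu(B(X_i,r))\asymp r^d$ and the isolated points of Lemma A.1. Summing Proposition 3.3 and using the moment bound of Lemma A.1 gives
$$\sup_{T\in\mathcal Z_n}P_r^{\rm gen}(T)\le C\big(\lambda^d+\lambda^{d-d_*}D^{-d_*/2}\big).$$
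The right side is comparable to the expression in the theorem.

For the lower bound, take $\ell=\ell_0n^{-1/d}$ in Proposition 3.5. On $S_t\times\{t\}$ we have $p_n\ge p(0,t)-o(1)$. By Jensen's inequality, the symmetry of $V_1$ and (6),
$$\mathbb E(F_1(U)+V_1)^{2k}\ge(\mathbb EV_1^2)^k\ge(\eta_0\delta^2/D)^k .$$
Integrate (2) using (5). For every isolated point and all $2r_0\le r\le\ell$, this yields
$$G_T\big(\overline B(X_i,r)\big)\ge\big(\mathbb E\tilde\rho(U)-o(1)\big)\omega_dr^d+c\,\ell^{2k}r^{d-2k}D^{-k},\tag{17}$$
with the last term omitted if $k=0$.

Choose $2k=d_*$ and $r_0=r/2$, and recall that $\tilde\rho\ge\rho_0^{-1}$. Summing over the at least $n/2$ disjoint balls gives the lower bound for $\lambda\le\ell_0$. For $\ell_0<\lambda\le1$, it follows from monotonicity in $r$. ∎

**Proof of Theorem 2.4.** The upper bound in total variation is immediate from Proposition 3.4. Put $\gamma=6h^2/\delta$ and apply that proposition to $B=\mathcal M\setminus B_X^{r+\gamma}$. Since $|T-Q_T|\le\gamma$,
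$$P_r^{\rm gen}(T)-P_r^{\rm true}\le\big(P_{r+\gamma}^{\rm true}-P_r^{\rm true}\big)+\frac CD\sqrt{1-P_r^{\rm true}} .$$
The first term on the right has integral at most $\gamma=o(n^{-1/d})$. By (7), $\operatorname{Memo}(T)\le C/D$ for large $n$.

For the lower bounds, let $d\ge2$, and take $k=1$ and $\ell=\ell_0n^{-1/d}$ in Proposition 3.5. For $r\le\ell$, the set $B_X^r\cap\mathcal M$ is the disjoint union of the balls around the isolated points and a remainder $B'$. By (G2), $\Pi(Z_i)\subset B(X_i,14\ell)$, and this ball misses $B'$. So $T=\Pi$ on $\Omega\cap\Pi^{-1}(B')$, and Proposition 3.4 gives $G_T(B')\ge(1-C/D)\mu(B')$.

On the isolated balls, use (17), (6) and $\mu(\overline B(X_i,r))=(\rho(X_i)+o(1))\omega_dr^d$. Adding all contributions gives
$$P_r^{\rm gen}(T)-P_r^{\rm true}\ge\frac{c\lambda^{d-2}-C\lambda^d}{D}\qquad(2r_0\le r\le\ell),$$
with constants independent of $r_0$.

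Fix $\lambda_0\le\ell_0$ with $C\lambda_0^2\le c/2$, and choose $r_0=\lambda_0n^{-1/d}/4$. The gap is then at least $c'/D$ for all $\lambda\in[\lambda_0/2,\lambda_0]$. Since $Q_T=T$ for this map, the lower bound in total variation follows. Integrating the gap over this range of radii and using (7) gives $\operatorname{Memo}(T)\ge c''/D$. ∎
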